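\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate,fullpage}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\val}{\bm{\alpha}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\tz}{\tilde{\bm{z}}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
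\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{One-bit compressive sensing with norm estimation\\ over an exponential dynamic range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an effectively $s$-sparse vector $\vx\in\R^n$ with $\|\vx\|_2\le R$, observed through $m$ non-adaptive bits $\sign(\ip{\va_i,\vx}+b_i)$. Knudson, Saab and Ward showed that all such vectors can be recovered, norm included, with error $R(s/m)^{1/5}$ up to logarithms. Later work improved this to $R(s/m)^{1/3}$. We show that the error need not be proportional to the prior bound $R$. With $k=s\log(en/s)$, we construct measurements from which a linear program recovers all such vectors with error $O\big((k/m)^{1/3}\|\vx\|_2+R\,e^{-c(m/k)^{2/3}}\big)$. More generally, relative error $\delta$ on the annulus $r\le\|\vx\|_2\le R$ costs $O(k\delta^{-3}+k\delta^{-1}\log(2R/r))$ bits. The second term is necessary for every non-adaptive design, up to a factor $\log(es)\log(en/s)$. We also give matching upper and lower bounds for independent standard Gaussian vectors $\va_i$ with arbitrary shifts, in high dimension. Such vectors need $k\delta^{-3}\log(R/r)$ bits on the annulus, whatever the shifts. With one constant shift, a case left open by Knudson, Saab and Ward, error $\varepsilon R$ on the ball costs $\Theta(k\varepsilon^{-6}\log^{-3/2}(1/\varepsilon))$ bits.
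\end{abstract}

\section{Introduction}
One-bit compressive sensing, which goes back to Boufounos and Baraniuk \cite{BB}, asks for an approximation of a sparse or nearly sparse vector $\vx\in\R^n$ given only the signs of some linear measurements. These signs do not change when $\vx$ is multiplied by a positive number. Knudson, Saab and Ward \cite{KSW} restored the missing magnitude by shifting the quantization thresholds. The shifts, however, have to be chosen before the signal is seen, and they are matched to a prior bound on its norm. If that bound is loose by a factor of a thousand, the guaranteed error is a thousand times larger. This paper studies how much such uncertainty about the norm has to cost.

\subsection{Measurement Model and Objectives}
We observe
\begin{equation}\label{eq:model}
y_i=\sign(\ip{\va_i,\vx}+b_i),\qquad i=1,\dots,m,
\end{equation}
where the pairs $(\va_i,b_i)$ are known and are all chosen in advance. For an integer $1\le s\le n$, put
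\[
\cC_s=\{\vx\in\R^n:\|\vx\|_1\le\sqrt s\,\|\vx\|_2\},\qquad k=s\log(en/s).
\]
The cone $\cC_s$ of \emph{effectively sparse} vectors contains all $s$-sparse vectors. We seek \emph{uniform} guarantees, in which one draw of the measurements serves every $\vx\in\cC_s$ in a ball $\|\vx\|_2\le R$ or in an annulus $r\le\|\vx\|_2\le R$. We call $R/r$ the \emph{dynamic range}. In all of our upper bounds, the estimate $\vx^\sharp$ is any solution of the linear program
\begin{equation}\label{eq:LP}
\min_{\vz\in\R^n}\|\vz\|_1\quad\text{subject to}\quad y_i(\ip{\va_i,\vz}+b_i)\ge0,\quad i=1,\dots,m.
\end{equation}
This is the convex program of \cite{BFNPW} without its constraint $\|\vz\|_2\le R$. Our lower bounds apply to every decoder.

\subsection{Prior Work}
{\bf Recovery with norm estimation.} The idea of \cite{KSW} is to append a known number $\tau$ to the signal and to find the direction of $(\vx,\tau)$ with the linear program of Plan and Vershynin \cite{PV}. For $\tau=R$ their result reads as follows.

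\begin{theorem}[Theorem 4 of \cite{KSW}, rescaled]\label{thm:KSW}
Let the $\va_i$ be standard Gaussian vectors and let $b_i\sim\mathcal N(0,R^2)$, all independent. If $0<\varepsilon<1/2$ and $m\ge C\varepsilon^{-5}s\log^2(2n/s)$, then with probability at least $1-Ce^{-c\varepsilon m}$ a linear program recovers every $\vx\in\cC_s$ with $\|\vx\|_2\le R$ up to error $4\sqrt2\,\varepsilon R$.
\end{theorem}

The authors ask whether this theorem extends to constant shifts. The exponent $5$ was lowered to $4$ in \cite{BFNPW}. For uniformly distributed shifts it was lowered to $3$, up to logarithms, by Dirksen and Mendelson \cite{DM}. Efficient decoders with exponent $3$ were given by Jung, Maly, Palzer and Stollenwerk \cite{JMPS} and by Chen and Yuan \cite{CY}. All of these results bound the error by $\varepsilon R$. Relative error $\delta$ on an annulus then costs about $s\delta^{-3}(R/r)^3$ measurements, or about $s\delta^{-3}\log(R/r)$ if one spends a separate batch on each octave of norms.

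{\bf Lower bounds.} Counting cells shows that any design needs $m\gtrsim s/\delta$ \cite{JLBB,CY}. Restricting to a ray shows that it needs $m\gtrsim\delta^{-1}\log(R/r)$. Recently, Chen, Mazumdar and Yuan \cite{CMY} proved that the exponent $3$ is optimal, up to logarithms, for independent sub-Gaussian vectors with uniformly distributed shifts.

\subsection{Contributions of this paper}
Our main result is Theorem \ref{thm:main}. The other results show that its dependence on the dynamic range is nearly optimal, and that no choice of shifts achieves it with the measurement vectors of Theorem~\ref{thm:KSW}.

\begin{itemize}
\item {\bf\emph{Augmenting by a sketch.}} In place of a fixed number, we append to $\vx$ a short linear sketch of $\vx$ itself. The sketch is automatically on the scale of the signal, so the expensive task of finding a direction is done once for all scales. Only the few coordinates of the sketch are compared with thresholds at every scale. Theorem \ref{thm:main} gives relative error $\delta$ on the annulus from
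\[
O\big(k\delta^{-3}+k\delta^{-1}\log(2R/r)\big)
\]
measurements. A dynamic range as large as $\exp(\delta^{-2})$ thus changes the count only by a constant factor. The measurement vectors are built from Gaussian matrices, but they are not independent.

\item {\bf\emph{A lower bound for all designs.}} Theorem \ref{thm:lower} shows that any measurements of the form \eqref{eq:model} must number at least $c\,s\delta^{-1}\log(R/r)/\log(es)$. The factors $s$ and $\log(R/r)$ of the two elementary bounds therefore multiply. This holds even if only the norm is wanted and the support is known.

\item {\bf\emph{Independent Gaussian vectors with arbitrary shifts.}} Theorems \ref{thm:shifts} and \ref{thm:converse} identify one explicit function of the shifts that governs recovery at each scale. It follows that, for $m\le c\sqrt{sn}$, no choice of shifts does better than $k\delta^{-3}\log(R/r)$ on the annulus (Corollary \ref{cor:annulus}). We also answer the question of \cite{KSW} about constant shifts: Theorem \ref{thm:KSW} then fails with exponent $5$, and the exact order is $k\varepsilon^{-6}\log^{-3/2}(1/\varepsilon)$ (Corollary \ref{cor:const}).
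\end{itemize}

We do not claim that the term $k\delta^{-3}$ is optimal among all designs. Remark \ref{rem:box} explains how another scheme for directions can be substituted for the Gaussian one.

\subsection{Related work}
For exactly sparse unit vectors the optimal error is $s/m$ up to logarithms \cite{JLBB,MM}, and \cite{CM} gives an instance optimal version. A constant threshold is used for one-bit phase retrieval in \cite{CYphase}, and the choice of thresholds is studied by methods of statistical mechanics in \cite{XK}. Adaptive thresholds allow exponentially small errors \cite{BFNPW}, but they require feedback during acquisition, which we exclude. In \cite{BBCS}, ``dynamic range'' means the ratio between the nonzero entries of one signal, which plays no role here.

Several of our tools are borrowed. Lemma \ref{lem:near} is proved by an argument of Schechtman \cite{Sch}. Lemma \ref{lem:dir} follows the net-and-remainder method of \cite{PV,OR,DM}. Lemma \ref{lem:norm} uses a weighted form of the empirical distribution function of \cite{KSW}. Theorem \ref{thm:converse} rests on the quotient property of Gaussian matrices \cite{Woj}; such a property was used to perturb hyperplane tessellations in \cite{DMS}. Theorem \ref{thm:lower} combines Bang's argument for the plank problem \cite{Bang} with a regularized form of the radial isotropic position of Barthe and Forster \cite{Barthe,Forster}. Preceding Bang's argument by a change of variables is an idea of Ball \cite{Ball}.

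\section{Preliminaries}
The letters $C,c$ stand for positive absolute constants that may differ between occurrences. We write $B_p^n$ for the unit ball of $\ell_p^n$ and put $K_s=\sqrt sB_1^n\cap B_2^n$. A \emph{standard Gaussian} vector or matrix has independent $\mathcal N(0,1)$ entries. The Gaussian width of a bounded set $T$ is $w(T)=\E\sup_{\vu\in T}\ip{\vg,\vu}$, where $\vg$ is standard Gaussian. It does not increase under orthogonal projections.

We use the following known facts. The first follows from \cite[Lemma 2.3]{PVrobust} and \cite[Lemma 3.1]{PV}, and the others are in \cite[Chapters 5, 7 and 8]{Ver}.
\begin{enumerate}[(F1)]
\item $c\sqrt{s\log(en/s)}\le w(K_s)\le C\sqrt{s\log(en/s)}$.
\item (Concentration.) If $f$ is $1$-Lipschitz, then $\Prob(f(\vg)\ge\E f(\vg)+t)\le e^{-t^2/2}$ for $t\ge0$, and $f(\vg)$ has variance at most $1$.
\item (Sudakov.) $T$ contains an $\epsilon$-net with at most $\exp(Cw(T)^2/\epsilon^2)$ points.
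\item (Chevet, with (F2).) If $\bm 0\in U\subset\epsilon B_2^n$ and $\mG$ is a standard Gaussian $q\times n$ matrix, then $\sup_{\vh\in U}\|\mG\vh\|_2\le C(w(U)+\epsilon\sqrt q)$ with probability at least $1-e^{-q}$.
\item (Talagrand.) If a continuous process on $T$ satisfies $\Prob(|Z_{\vu}-Z_{\vv}|> t\|\vu-\vv\|_2)\le2e^{-t^2/2}$ for all $\vu,\vv,t$, then $\E\sup_{\vu,\vv\in T}|Z_{\vu}-Z_{\vv}|\le Cw(T)$.
\end{enumerate}

Two vectors $\vx,\vz$ are \emph{separated} if $(\ip{\va_i,\vx}+b_i)(\ip{\va_i,\vz}+b_i)<0$ for some $i$. A nonzero $\vx\in\cC_s$ is \emph{$\delta$-resolved} if it is separated from every $\vz$ with
\begin{equation}\label{eq:rival}
\|\vz\|_1\le\sqrt s\,\|\vx\|_2,\qquad\|\vz-\vx\|_2=\delta\|\vx\|_2.
\end{equation}
If $\delta\le1/2$, every such $\vz$ satisfies $\|\vz\|_1\le2\sqrt s\|\vz\|_2$, which we write as $\vz\in\cC_{4s}$. Our first lemma reduces the analysis of \eqref{eq:LP} to this local property.

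\begin{lemma}\label{lem:LP}
Let $\vx\in\cC_s$ and $0<\delta\le1$.
\begin{enumerate}[(i)]
\item If $\vx$ is $\delta$-resolved, then $\|\vx^\sharp-\vx\|_2\le\delta\|\vx\|_2$.
\item If $\|\vx\|_2<r$ and every vector of norm $r$ in $\cC_s$ is $\delta$-resolved, then $\|\vx^\sharp-\vx\|_2\le3r$.
\end{enumerate}
\end{lemma}
\begin{proof}
All points of the segment $[\vx,\vx^\sharp]$ are feasible for \eqref{eq:LP}, so no two of them are separated. They all have $\ell_1$ norm at most $\|\vx\|_1\le\sqrt s\|\vx\|_2$. If (i) failed, the segment would contain a point satisfying \eqref{eq:rival}, which is impossible. If (ii) failed, then $\|\vx^\sharp\|_2>2r$. The segment would contain a point $\vx'$ of norm $r$, necessarily in $\cC_s$, and a point at distance $\delta r$ from $\vx'$. Then $\vx'$ would not be $\delta$-resolved.
\end{proof}

In the next three lemmas, $\mA$ is a standard Gaussian $m\times n$ matrix with rows $\va_i$, the set $T\subset S^{n-1}$ is nonempty, and $\vb\in\R^m$ is deterministic. The first says that every $\mA\vu$ with $\vu\in T$ is close to a typical Gaussian vector.

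\begin{lemma}\label{lem:near}
Let $\cG\subset\R^m$ have standard Gaussian measure at least $1/2$, and let $t>0$. With probability at least $1-e^{-t^2/2}$,
\[
\sup_{\vu\in T}\dist(\mA\vu,\cG)<C(w(T)+1)+t.
\]
\end{lemma}
\begin{proof}
Let $f=\dist(\cdot,\cG)$ and $Z_{\vu}=f(\mA\vu)$. For unit vectors $\vu,\vv$, the vectors $\vu+\vv$ and $\vu-\vv$ are orthogonal, so their images under $\mA$ are independent. Conditionally on $\vp=\mA(\vu+\vv)/2$, the difference $Z_{\vu}-Z_{\vv}$ is therefore distributed as $f(\vp+\sigma\vg)-f(\vp-\sigma\vg)$, where $\sigma=\|\vu-\vv\|_2/2$. This function of $\vg$ is odd and $\|\vu-\vv\|_2$-Lipschitz. By (F2), the hypothesis of (F5) holds.

A single $Z_{\vu}$ has variance at most $1$ and vanishes with probability at least $1/2$, so its mean is at most $\sqrt2$. Hence $\E\sup_TZ_{\vu}\le Cw(T)+\sqrt2$. The supremum is a $1$-Lipschitz function of $\mA$, and (F2) finishes the proof.
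\end{proof}

If $\vx=\vu/\theta$ with $\|\vu\|_2=1$ and $\theta>0$, its measurements are the signs of $\ip{\va_i,\vu}+\theta b_i$. The next lemma separates vectors whose directions differ.

\begin{lemma}\label{lem:dir}
There is an absolute constant $C_0\ge4$ with the following property. Let $0<\delta\le1$ and suppose that
\[
M:=\sum_{i=1}^me^{-C_0b_i^2}\ge C\delta^{-3}(w(T)^2+1).
\]
With probability at least $1-e^{-c\delta M}$, for all $\vu,\vv\in T$ with $\delta\le\|\vu-\vv\|_2\le1$ and all $\theta,\theta'\in[0,2]$ with $|\theta-\theta'|\le\delta$, there is an $i$ such that
\[
\ip{\va_i,\vu}+\theta b_i>0>\ip{\va_i,\vv}+\theta'b_i.
\]
\end{lemma}
\begin{proof}
Let $\kappa\le1/42$ be a small absolute constant. Take a $\kappa\delta$-net of $T$ as in (F3), and a $\delta$-net of $[0,2]$ with at most $3/\delta$ points. Fix net points $\vu_0,\vv_0,\theta_0$ with $\delta/2\le\|\vu_0-\vv_0\|_2\le\sqrt2$. Write $\vv_0=\cos\gamma\,\vu_0+\sin\gamma\,\ve$, where $\ve\perp\vu_0$ is a unit vector and $0<\gamma\le\pi/2$. Then $\sin\gamma\ge\delta/3$ and $1-\cos\gamma\le\sin\gamma$.

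Put $X_i=\ip{\va_i,\vu_0}$, $Y_i=\ip{\va_i,\ve}$, $\nu_i=1+|b_i|$, and
\[
I=\{i:\ 4\delta\nu_i\le X_i+\theta_0b_i\le5\delta\nu_i,\quad-35\nu_i\le Y_i\le-34\nu_i\}.
\]
For $i\in I$ we have $|X_i|\le7\nu_i$, and so
\begin{equation}\label{eq:margin}
\ip{\va_i,\vu_0}+\theta_0b_i\ge4\delta\nu_i,\qquad
\ip{\va_i,\vv_0}+\theta_0b_i\le5\delta\nu_i-27\nu_i\sin\gamma\le-4\delta\nu_i.
\end{equation}
Let $\varphi$ be the standard normal density. Then $\Prob(i\in I)\ge\delta\varphi(7\nu_i)\varphi(35\nu_i)\ge c\delta e^{-C_0b_i^2}$ for a suitable $C_0$. By Chernoff's inequality, $|I|\ge c\delta M$ except with probability $e^{-c\delta M}$.

Condition on all the $X_i,Y_i$, and suppose that $|I|\ge c\delta M$. The components $\va_i^\perp$ of the $\va_i$ orthogonal to $\vu_0$ and $\ve$ are still independent standard Gaussian vectors in that orthogonal complement. The set $U=(T-T)\cap\kappa\delta B_2^n$ has width at most $2w(T)$. By (F4), except with probability $e^{-|I|}$,
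\begin{equation}\label{eq:remainder}
\sup_{\vh\in U}\Big(\sum_{i\in I}\ip{\va_i^\perp,\vh}^2\Big)^{1/2}\le C\big(w(T)+\kappa\delta\sqrt{|I|}\big)\le\tfrac12\delta\sqrt{|I|}.
\end{equation}
For the last inequality we first choose $\kappa$ small, and then choose the constant in the hypothesis large. There are at most $\exp(C\delta^{-2}(w(T)^2+1))$ triples $(\vu_0,\vv_0,\theta_0)$. Hence, with the stated probability, $I$ is nonempty and \eqref{eq:remainder} holds for all of them.

Given $\vu,\vv,\theta,\theta'$, take net points $\vu_0,\vv_0,\theta_0$ nearest to $\vu,\vv,\theta$. They form a triple of the kind just considered. By \eqref{eq:remainder}, each $\vh\in U$ has $|\ip{\va_i^\perp,\vh}|\ge\delta$ for at most $|I|/4$ indices in $I$. So some $i\in I$ has $|\ip{\va_i^\perp,\vh}|<\delta$ for both $\vh=\vu-\vu_0$ and $\vh=\vv-\vv_0$. For these two vectors, also $|\ip{\va_i-\va_i^\perp,\vh}|\le42\nu_i\kappa\delta\le\delta\nu_i$. Replacing $\theta_0$ by $\theta$ or $\theta'$ causes a further change of at most $2\delta\nu_i$. The total change is less than $4\delta\nu_i$, so both signs in \eqref{eq:margin} persist.
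\end{proof}

The last lemma separates vectors whose norms differ, whatever their directions.

\begin{lemma}\label{lem:norm}
Let $0<\eta\le1/4$, put $\beta_i=\min\{|b_i|,1\}$, and suppose that
\[
M':=\sum_{i=1}^m\beta_i^3e^{-4b_i^2}\ge C\eta^{-3}(w(T)^2+1).
\]
With probability at least $1-e^{-c\eta^3M'}$, for all $\vu,\vv\in T$ and all $\theta,\theta'\in[0,2]$ with $|\theta-\theta'|\ge4\eta$, there is an $i$ such that $(\ip{\va_i,\vu}+\theta b_i)(\ip{\va_i,\vv}+\theta'b_i)<0$.
\end{lemma}
\begin{proof}
We may discard the indices with $b_i=0$ and change the sign of any pair $(\va_i,b_i)$. So assume that all $b_i>0$. Let $Q(t)=\int_t^\infty\varphi$, and define
\[
W(\vg,\theta)=\sum_i\beta_i^2\,\mathbf 1\{g_i\le-\theta b_i\},\qquad S(\theta)=\sum_i\beta_i^3Q(\theta b_i).
\]
The function $S$ is decreasing, and $S(2)\ge cM'$ because $Q(2b)\ge\varphi(2b+1)\ge ce^{-4b^2}$. For standard Gaussian $\vg$, the variable $W(\vg,\theta)$ has mean $\overline W(\theta)=\sum_i\beta_i^2Q(\theta b_i)$ and variance at most $S(\theta)$. Since $\varphi/Q\ge1/2$ on $[0,\infty)$, we have $Q(t+h)\le e^{-h/2}Q(t)$ for $t,h\ge0$. Consequently
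\begin{equation}\label{eq:drop}
\overline W(\theta)-\overline W(\theta+\eta)\ge\sum_i\beta_i^2(1-e^{-\eta\beta_i/2})Q(\theta b_i)\ge\eta S(\theta)/4.
\end{equation}

Let $\cG$ be the set of $\vg$ such that $|W(\vg,\theta_j)-\overline W(\theta_j)|\le\eta S(\theta_j)/16$ at every grid point $\theta_j=j\eta\in[0,2]$. By Chebyshev's inequality, its complement has measure at most $(3/\eta)\cdot256/(\eta^2S(2))\le1/2$. Define $D>0$ by $D^2=\eta^3S(2)/32$. Lemma \ref{lem:near} with $t=D/2$ shows that, with the stated probability, $\dist(\mA\vu,\cG)<D$ for all $\vu\in T$.

Suppose that $\theta'\ge\theta+4\eta$, and choose $j$ with $\theta+\eta\le\theta_j<\theta+2\eta$. Then $\theta_{j+1}+\eta<\theta'$. Take $\vg,\vg'\in\cG$ within distance $D$ of $\mA\vu$ and $\mA\vv$, respectively. Let $I$ be the set of $i$ with $g_i\le-\theta_jb_i$ and $g_i'>-\theta_{j+1}b_i$. By \eqref{eq:drop},
\[
\sum_{i\in I}\beta_i^2\ge W(\vg,\theta_j)-W(\vg',\theta_{j+1})\ge\eta S(\theta_j)/8>2D^2/\eta^2.
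\]
On the other hand, the indices at which $|\ip{\va_i,\vu}-g_i|$ or $|\ip{\va_i,\vv}-g_i'|$ is at least $\eta\beta_i$ have $\sum\beta_i^2\le2D^2/\eta^2$. Some $i\in I$ is not among them. For this index,
\[
\ip{\va_i,\vu}<-(\theta_j-\eta)b_i\le-\theta b_i,\qquad\ip{\va_i,\vv}>-(\theta_{j+1}+\eta)b_i>-\theta'b_i.\qedhere
\]
\end{proof}

\section{Main results}
We begin with the new measurement design and then prove the lower bound for all designs. After that we return to independent Gaussian vectors.

\subsection{Augmenting by a sketch}
Fix $0<\delta\le1$ and $0<r\le R$. For absolute constants $C_1,C_2,c_2$ to be chosen in the proof, set
\[
d=\lceil C_1k\rceil,\qquad m_1=\lceil C_2k\delta^{-3}\rceil,\qquad\eta=c_2\delta.
\]
Let $\mG$ be a standard Gaussian $d\times n$ matrix with rows $\vg_j$, and define the augmented vector
\[
\tx=\big(\vx,\ \mG\vx/\sqrt d\,\big)\in\R^{n+d}.
\]
Let $\tilde\va_1,\dots,\tilde\va_{m_1}\in\R^{n+d}$ be standard Gaussian vectors, independent of each other and of $\mG$. Put $\tau_l=r(1+\eta)^l$, and let $L$ be the least integer with $\tau_L>2R$. We record two groups of bits:
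\begin{align}
&\sign\ip{\tilde\va_i,\tx},&&1\le i\le m_1,\label{eq:groupI}\\
&\sign(\ip{\vg_j,\vx}-\tau_l),&&1\le j\le d,\quad-1\le l\le L.\label{eq:groupII}
\end{align}
Since $\tx$ is linear in $\vx$, all of them have the form \eqref{eq:model}.

\begin{theorem}\label{thm:main}
The design \eqref{eq:groupI}--\eqref{eq:groupII} has at most
\begin{equation}\label{eq:count}
C_*\Big(\frac1{\delta^3}+\frac{\log(2R/r)}{\delta}\Big)\,s\log\frac{en}s
\end{equation}
measurements, where $C_*$ is an absolute constant. With probability at least $1-e^{-k}$, for all $\vx\in\cC_s$ simultaneously, every solution of \eqref{eq:LP} satisfies
\[
\|\vx^\sharp-\vx\|_2\le
\begin{cases}\delta\|\vx\|_2&\text{if }r\le\|\vx\|_2\le R,\\ 3r&\text{if }\|\vx\|_2<r.\end{cases}
\]
\end{theorem}

\begin{proof}
The number of measurements is $m_1+d(L+2)$, which is bounded by \eqref{eq:count}. The first group will determine the direction of $\tx$. The second will determine a block of coordinates that carries a fixed fraction of its norm.

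\medskip\noindent{\bf Step (I)} We establish two properties of $\mG$. Let $U=2\sqrt sB_1^n\cap c_1B_2^n\subset2K_s$. By (F1) and (F4), if $c_1\le1/4$ is small enough and $C_1$ is large enough, then with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:Gupper}
\|\mG\vh\|_2\le\sqrt d/4\qquad\text{for all }\vh\in U.
\end{equation}
Next, let $\cG\subset\R^d$ consist of the vectors with at least $d/20$ coordinates in $[5/4,7/4]$. This interval has Gaussian measure greater than $0.06$, so $\cG$ has measure at least $1/2$ when $C_1$ is large. Apply Lemma \ref{lem:near} with $t=\sqrt d/100$. For large $C_1$, with probability at least $1-e^{-cd}$, every unit vector $\vu\in\cC_s$ satisfies $\dist(\mG\vu,\cG)<\sqrt d/40$. A perturbation of this length moves at most $d/100$ coordinates by more than $1/4$. By homogeneity,
\begin{equation}\label{eq:Gspread}
J(\vx):=\{j:\|\vx\|_2\le\ip{\vg_j,\vx}\le2\|\vx\|_2\}\quad\text{has at least $d/25$ elements for all }\vx\in\cC_s.
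\end{equation}

\medskip\noindent{\bf Step (II)} Condition on $\mG$, and let $T=\{\tz/\|\tz\|_2:\vz\in\cC_{4s},\ \vz\ne\bm0\}$. This set is contained in $2K_s\times B_2^d$, so $w(T)\le C\sqrt k$. Apply Lemma \ref{lem:dir} in $\R^{n+d}$, with $\vb=\bm0$ and with $\eta$ in place of $\delta$. If $C_2$ is large enough in terms of $c_2$ and $C_1$, then with probability at least $1-e^{-c\eta m_1}$,
\begin{equation}\label{eq:dirs}
\text{the vectors $\tilde\va_i$ separate all }\vu,\vv\in T\text{ with }\eta\le\|\vu-\vv\|_2\le1.
\end{equation}
For large $C_1$ and $C_2$, each of \eqref{eq:Gupper}--\eqref{eq:dirs} fails with probability at most $e^{-3k}$. Since $k\ge1$, all three hold with probability at least $1-e^{-k}$. We assume from now on that they do.

\medskip\noindent{\bf Step (III)} By Lemma \ref{lem:LP}, it suffices to show that every $\vx\in\cC_s$ with $r\le\|\vx\|_2\le R$ is $c_1\delta$-resolved. Suppose instead that $\vz$ is not separated from $\vx$, while $\|\vz\|_1\le\sqrt s\|\vx\|_2$ and $\|\vz-\vx\|_2=c_1\delta\|\vx\|_2$. Both $(\vz-\vx)/\|\vx\|_2$ and $c_1\vx/\|\vx\|_2$ lie in $U$. So \eqref{eq:Gupper} gives
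\[
\|\tz-\tx\|_2\le\tfrac12\|\vx\|_2\le\tfrac12\|\tx\|_2,\qquad\|\tz\|_2\le C_3\|\vx\|_2,
\]
where $C_3$ depends only on $c_1$. The normalizations of $\tx$ and $\tz$ lie in $T$, and their distance is at most $2\|\tz-\tx\|_2/\|\tx\|_2\le1$. By \eqref{eq:dirs}, it is less than $\eta$. With $\lambda=\|\tz\|_2/\|\tx\|_2$, this yields
\begin{equation}\label{eq:parallel}
\|\tz-\lambda\tx\|_2\le C_3\eta\|\vx\|_2.
\end{equation}

It remains to control $\lambda$. For $j\in J=J(\vx)$, the number $\ip{\vg_j,\vx}$ lies in $[r,2R]$. There are thresholds $\tau_l$ strictly below it and strictly above it, each within a factor $1+\eta$. Neither separates $\vz$ from $\vx$, so $|\ip{\vg_j,\vz-\vx}|\le\eta\ip{\vg_j,\vx}$. Write $\tx_J$ for the sketch coordinates of $\tx$ indexed by $J$. We have shown that $\|\tz_J-\tx_J\|_2\le\eta\|\tx_J\|_2$, and \eqref{eq:Gspread} gives $\|\tx_J\|_2\ge\|\vx\|_2/5$. Together with \eqref{eq:parallel},
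\[
|\lambda-1|\,\|\tx_J\|_2\le\|\lambda\tx_J-\tz_J\|_2+\|\tz_J-\tx_J\|_2\le(5C_3+1)\eta\,\|\tx_J\|_2.
\]
Therefore
\[
\|\vz-\vx\|_2\le\|\vz-\lambda\vx\|_2+|\lambda-1|\,\|\vx\|_2\le(6C_3+1)c_2\delta\|\vx\|_2.
\]
This is a contradiction once $c_2<c_1/(6C_3+1)$.
\end{proof}

Balancing the two terms of \eqref{eq:count} gives a bound in which $R$ is multiplied by an exponentially small factor.

\begin{cor}\label{cor:rate}
For every $R>0$ and $m\ge2C_*k$ there is a random design with at most $m$ measurements such that, with probability at least $1-e^{-k}$, all $\vx\in\cC_s$ with $\|\vx\|_2\le R$ satisfy
\[
\|\vx^\sharp-\vx\|_2\le C\Big(\frac km\Big)^{1/3}\|\vx\|_2+6R\exp\Big(-c\Big(\frac mk\Big)^{2/3}\Big).
\]
\end{cor}
\begin{proof}
Take $\delta=(2C_*k/m)^{1/3}$ and $r=2R\exp(-\delta^{-2})$ in Theorem \ref{thm:main}.
\end{proof}

\begin{remark}[Other schemes for the direction]\label{rem:box}
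The group \eqref{eq:groupI} enters the proof only through \eqref{eq:dirs}. By the Cauchy--Schwarz inequality, the vectors in $T$ have $\ell_1$ norm at most $\sqrt{4s+d}$. So this group may be replaced by any family of linear hyperplanes that separates effectively $(4s+d)$-sparse unit vectors of $\R^{n+d}$ at distance at least $\eta$. The norm then costs an additional $O(k\delta^{-1}\log(2R/r))$ bits, as before.
\end{remark}

\subsection{A lower bound for every design}
We say that the measurements \emph{determine the norm to relative error $\delta$} on a set if some function $\Lambda$ of the bits satisfies $|\Lambda-\|\vx\|_2|\le\delta\|\vx\|_2$ throughout that set. For $0<\delta<1/3$ we have $(1-\delta)(1+3\delta)>1+\delta$. So this is impossible if the set contains nonzero vectors $\vx$ and $(1+3\delta)\vx$ with the same bits.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le1/8$ and $R\ge4r>0$. Suppose that $m$ arbitrary measurements of the form \eqref{eq:model} determine the norm to relative error $\delta$ on the vectors supported in $\{1,\dots,s\}$ with $r\le\|\vx\|_2\le R$. Then
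\[
m\ge c\,\frac{s}{\log(es)}\cdot\frac{\log(R/r)}{\delta}.
\]
\end{theorem}

\begin{proof}
We work in $\R^s$. A measurement with $b_i=0$ or $\va_i=\bm0$ cannot distinguish $\vx$ from $(1+3\delta)\vx$, and we discard it. After rescaling, the remaining hyperplanes are $\ip{\va_i,\vx}=1$. Assuming that the bound on $m$ fails, we will find $\vx$ with
\begin{equation}\label{eq:goal}
r\le\|\vx\|_2\le3R/5,\qquad|\ip{\va_i,\vx}-1|\ge4\delta\quad\text{for all }i.
\end{equation}
Then $\vx$ and $(1+3\delta)\vx$ lie in the annulus and are strictly on the same side of every hyperplane, which is a contradiction. The plan is to find a scale and a change of variables for which the normals are well spread, and then to push a point away from all hyperplanes at once.

\medskip\noindent{\bf Step (I)} We construct a change of variables at each scale. Let $\kappa=1600\delta$, and for $\sigma>0$ define
\[
\omega(\sigma)=\min\{4\sigma,\,1,\,\sqrt s/\sigma\},\qquad\Psi(\sigma)=2\int_0^\sigma\omega(t)\frac{dt}t.
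\]
Then $0\le\Psi\le4+\log(16s)\le7\log(es)$. For $\rho>0$ and a positive definite $s\times s$ matrix $\mH$, put
\[
\Phi_\rho(\mH)=\log\det\mH-\tr\mH-\kappa\sum_i\Psi\big(\rho\|\mH^{1/2}\va_i\|_2\big).
\]
This tends to $-\infty$ as an eigenvalue of $\mH$ tends to $0$ or $\infty$. It therefore attains a maximum $V(\rho)$ at some matrix $\mH_\rho$. Since $\log\det\mH-\tr\mH\le-s$, with equality at the identity,
\begin{equation}\label{eq:Vrange}
-s-7\kappa m\log(es)\le V(\rho)\le-s.
\end{equation}
Write $\val_i=\rho\mH_\rho^{1/2}\va_i$, $\sigma_i=\|\val_i\|_2$ and $\vu_i=\val_i/\sigma_i$. The gradient of $\Phi_\rho$ vanishes at $\mH_\rho$, that is,
\[
\mH_\rho^{-1}-\mI-\kappa\sum_i\omega(\sigma_i)\,\rho^2\sigma_i^{-2}\,\va_i\va_i^T=0.
\]
Multiplying on both sides by $\mH_\rho^{1/2}$ gives
\begin{equation}\label{eq:isotropy}
\mH_\rho+\kappa\sum_i\omega(\sigma_i)\,\vu_i\vu_i^T=\mI.
\end{equation}
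In particular, $\|\mH_\rho\|\le1$ in operator norm.

\medskip\noindent{\bf Step (II)} We find a scale $\rho\in[2r,R/2]$ with $\|\mH_\rho\|>1/2$. The sum in $\Phi_\rho(\mH)$ is unchanged when $(\rho,\mH)$ is replaced by $(\rho/\sqrt2,2\mH)$. Thus, if $\|\mH_\rho\|\le1/2$, then
\[
V(\rho/\sqrt2)\ge\Phi_{\rho/\sqrt2}(2\mH_\rho)=V(\rho)+s\log2-\tr\mH_\rho\ge V(\rho)+s/6.
\]
The interval $[2r,R/2]$ contains $J\ge c\log(R/r)$ consecutive points of the form $2r\cdot2^{j/2}$. If the last inequality held at all of them, then summing and using \eqref{eq:Vrange} would give $Js/6\le7\kappa m\log(es)$. This is the bound that we assumed to fail. So we may fix $\rho\in[2r,R/2]$ and a unit eigenvector $\ve$ of $\mH_\rho$ with eigenvalue greater than $1/2$.

\medskip\noindent{\bf Step (III)} We move $\ve$ away from the hyperplanes. Let $I=\{i:\sigma_i\ge1/4\}$ and $\lambda_i=16\delta/\sigma_i^2$. Let $\vxi$ maximize
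\[
F(\vxi)=\sum_{i\in I}\lambda_i(\ip{\val_i,\vxi}-1)_+-\tfrac12\|\vxi-\ve\|_2^2
\]
over $\R^s$, where $t_+=\max\{t,0\}$. A maximizer exists because the sum grows at most linearly.

We first check that $\vxi$ stays near $\ve$. For $\sigma\ge1/4$ and all real $t$,
\[
2\sigma^{-2}(\sigma t-1)_+\le\omega(\sigma)(t^2+1/s).
\]
For $\sigma\le\sqrt s$ this follows from $(\sigma t-1)_+\le\sigma^2t^2/4$. For $\sigma>\sqrt s$ it follows from $(\sigma t-1)_+\le\sigma|t|$ and $2|t|/\sqrt s\le t^2+1/s$. By \eqref{eq:isotropy} and its trace, the sum in $F$ is therefore at most
\[
8\delta\sum_i\omega(\sigma_i)\big(\ip{\vu_i,\vxi}^2+1/s\big)\le\frac{8\delta}\kappa(\|\vxi\|_2^2+1)=\frac{\|\vxi\|_2^2+1}{200}.
\]
Since $F(\vxi)\ge F(\ve)\ge0$, the distance $D=\|\vxi-\ve\|_2$ satisfies $100D^2\le(1+D)^2+1$. Hence $D\le1/5$.

Now fix $i\in I$ and let $\vh=\lambda_i\val_i/2$, so that $\ip{\val_i,\vh}=8\delta$ and $\|\vh\|_2^2=4\delta\lambda_i$. Every term of the sum in $F$ is convex, and $(t+p)_++(t-p)_+-2t_+\ge p-|t|$ for $p\ge0$. By maximality,
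\[
0\ge F(\vxi+\vh)+F(\vxi-\vh)-2F(\vxi)\ge\lambda_i\big(8\delta-|\ip{\val_i,\vxi}-1|\big)-4\delta\lambda_i.
\]
Thus $|\ip{\val_i,\vxi}-1|\ge4\delta$. The same inequality holds for $i\notin I$, because then $|\ip{\val_i,\vxi}|\le3/10$.

Finally, let $\vx=\rho\mH_\rho^{1/2}\vxi$. Then $\ip{\va_i,\vx}=\ip{\val_i,\vxi}$, and
\[
\rho/2\le\rho\,(2^{-1/2}-1/5)\le\|\vx\|_2\le6\rho/5.
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}[Tightness]
Theorem \ref{thm:lower} matches the second term of \eqref{eq:count} exactly in $\delta$ and $R/r$, and up to a factor $\log(es)\log(en/s)$ overall. When $R/r\ge\exp(\delta^{-2})$, the whole count \eqref{eq:count} is therefore optimal up to that factor.
\end{remark}

\subsection{Independent Gaussian vectors with arbitrary shifts}
From now on the $\va_i$ are the rows of a standard Gaussian matrix $\mA$, as in Theorem \ref{thm:KSW}, and $\vb$ is any deterministic vector. Random shifts independent of $\mA$ are covered by conditioning. The relevant quantity is
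\[
N(\rho)=\sum_{i=1}^m\psi(b_i/\rho),\qquad\psi(t)=|t|^3e^{-t^2},
\]
which acts as the effective number of measurements at scale $\rho$. The next two theorems show that relative error $\delta$ near the norm $\rho$ corresponds to the condition $N\gtrsim k\delta^{-3}$, up to a constant factor in the argument of $N$.

\begin{theorem}\label{thm:shifts}
There is an absolute constant $c_0>0$ with the following property. Let $\rho>0$ and $0<\delta\le1/2$, and suppose that
\[
N(c_0\rho)\ge C\delta^{-3}s\log(en/s).
\]
With probability at least $1-\exp(-c\delta^3N(c_0\rho))$, every $\vx\in\cC_s$ with $\rho\le\|\vx\|_2\le2\rho$ is $\delta$-resolved, and hence satisfies $\|\vx^\sharp-\vx\|_2\le\delta\|\vx\|_2$.
\end{theorem}
\begin{proof}
Rescale so that $\rho=1$, and let $c_0=(C_0+1)^{-1/2}$. Since $|b_i|^3e^{-b_i^2}\le\beta_i^3$, the sums $M$ and $M'$ of Lemmas \ref{lem:dir} and \ref{lem:norm} are both at least $c_0^3N(c_0)$. Take $T=\cC_{4s}\cap S^{n-1}\subset2K_s$. With the stated probability, the conclusion of Lemma \ref{lem:dir} holds with $\delta/2$ in place of $\delta$, and that of Lemma \ref{lem:norm} holds with $\eta=\delta/24$.

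Suppose that $\vz$ satisfies \eqref{eq:rival} and is not separated from $\vx$. Then $\|\vz\|_2/\|\vx\|_2\in[1/2,3/2]$, so $1/2\le\|\vz\|_2\le3$. Write $\vx=\vu/\theta$ and $\vz=\vv/\theta'$, with $\vu,\vv\in T$ and $\theta,\theta'\in(0,2]$. Lemma \ref{lem:norm} gives $|\theta-\theta'|<\delta/6$, whence $\big|\|\vx\|_2-\|\vz\|_2\big|\le\delta\|\vx\|_2/2$. The identity
\[
\|\vx-\vz\|_2^2=(\|\vx\|_2-\|\vz\|_2)^2+\|\vx\|_2\|\vz\|_2\|\vu-\vv\|_2^2
\]
now gives $\delta^2/2\le\|\vu-\vv\|_2^2\le2\delta^2\le1$. By Lemma \ref{lem:dir}, $\vx$ and $\vz$ are separated, a contradiction.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $2\le s\le m\le cn$, $\rho>0$ and $0<\delta\le1$. Suppose that
\[
N(3\rho)\le c\,\delta^{-3}s\log(en/m).
\]
With probability at least $3/4$, there is an $\vx\in\cC_s$ with $\rho\le\|\vx\|_2\le2\rho$ such that $\vx$ and $(1+\delta)\vx$ have the same measurements.
\end{theorem}
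\begin{proof}
Again let $\rho=1$. Let $J_i$ be the closed interval with endpoints $-b_i$ and $-b_i/(1+\delta)$. The $i$th bits of $\vx$ and $(1+\delta)\vx$ agree if $b_i=0$ or if $\ip{\va_i,\vx}\notin J_i$. We will arrange this by perturbing the first coordinate vector.

The interval $J_i$ has length at most $\delta|b_i|$, and its points have absolute value at least $|b_i|/2$. Put $p_i=2\delta|b_i|\,\mathbf 1\{a_{i1}\in J_i\}$. Then $a_{i1}+p_i\notin J_i$ whenever $b_i\ne0$, and
\[
\E\|\vp\|_2^2\le4\delta^3\sum_i|b_i|^3e^{-b_i^2/8}\le108\,\delta^3N(3).
\]
By Markov's inequality, $\|\vp\|_2^2\le C\delta^3N(3)$ with probability at least $7/8$.

Let $\mA'$ consist of the last $n-1$ columns of $\mA$. Let $q=C_4m\le n-1$ for a large integer constant $C_4$, and let $K=\sqrt qB_1^{n-1}\cap B_2^{n-1}$. The support function $f(\vg)=\sup_{\vv\in K}\ip{\vg,\vv}$ is $1$-Lipschitz, so $\cG=\{f\ge w(K)-2\}$ has Gaussian measure at least $1/2$. Apply Lemma \ref{lem:near} to $(\mA')^T$, with $T=S^{m-1}$ and $t=3$. With probability at least $7/8$,
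\[
f\big((\mA')^T\vu\big)\ge w(K)-C\sqrt m\ge w(K)/2\qquad\text{for all }\vu\in S^{m-1}.
\]
The last inequality holds by (F1) when $C_4$ is large. The left side is the support function of the compact convex set $\mA'K$, so this set contains the centered ball of radius $w(K)/2$.

By (F1), the image of $\frac14\sqrt{s/q}\,K$ under $\mA'$ then contains the centered ball of radius
\[
c\sqrt{s\log(e(n-1)/q)}\ge c'\sqrt{s\log(en/m)}.
\]
If the constant in the hypothesis is small, this ball contains $\vp$. So there is a $\vv$ with $\mA'\vv=\vp$, $\|\vv\|_1\le\sqrt s/4$ and $\|\vv\|_2\le1$. Let $\vx=(1,\vv)$. Then $1\le\|\vx\|_2\le2$ and $\|\vx\|_1\le1+\sqrt s/4\le\sqrt s$, so $\vx\in\cC_s$. Moreover $\ip{\va_i,\vx}=a_{i1}+p_i$, as required.
\end{proof}

We state the consequences of Theorem \ref{thm:converse} in the regime
\begin{equation}\label{eq:regime}
2\le s\le m\le c\sqrt{sn},
\end{equation}
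in which $s\log(en/m)\ge k/2$. The first shows that Theorem \ref{thm:main} cannot be obtained from independent standard Gaussian vectors.

\begin{cor}\label{cor:annulus}
Assume \eqref{eq:regime}, and let $0<\delta\le1/8$ and $R\ge8r$. Suppose that, for some choice of shifts, the measurements determine the norm to relative error $\delta$ on $\{\vx\in\cC_s:r\le\|\vx\|_2\le R\}$ with probability at least $1/2$. Then
\[
m\ge c\,k\delta^{-3}\log(R/r).
\]
\end{cor}
\begin{proof}
Theorem \ref{thm:converse}, with $3\delta$ in place of $\delta$, forces $N(3\rho)\ge ck\delta^{-3}$ for every $\rho\in[r,R/4]$. On the other hand,
\[
\int_0^\infty N(3\rho)\frac{d\rho}\rho\le m\int_0^\infty t^2e^{-t^2}dt\le m.\qedhere
\]
\end{proof}

The second consequence settles the case of a constant shift.

\begin{cor}\label{cor:const}
Let $0<\varepsilon\le1/12$, let $b_1=\dots=b_m=\tau$, and put
\[
m_*=\frac{s\log(en/s)}{\varepsilon^6\log^{3/2}(1/\varepsilon)}.
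\]
\begin{enumerate}[(i)]
\item If $\tau=\frac13c_0\varepsilon R\sqrt{\log(1/\varepsilon)}$ and $m\ge Cm_*$, then with probability at least $1-e^{-k}$ every $\vx\in\cC_s$ with $\|\vx\|_2\le R$ satisfies $\|\vx^\sharp-\vx\|_2\le\varepsilon R$.
\item Assume \eqref{eq:regime}. Suppose that, for some $\tau$, a decoder estimates the norms of all these vectors to within $\varepsilon R$ with probability at least $1/2$. Then $m\ge cm_*$.
\end{enumerate}
\end{cor}
\begin{proof}
Take $R=1$ and write $\ell=\log(1/\varepsilon)\ge1$.

(i) Let $r=\varepsilon/3$. For $\rho\in[r,1]$, the number $t=\tau/(c_0\rho)=r\sqrt\ell/\rho$ lies in $[r\sqrt\ell,\sqrt\ell\,]$. The unimodal function $t^2e^{-t^2}$ is at least $c\varepsilon^2\ell$ at both ends of this interval, and hence throughout it. Therefore
\[
\varepsilon^3N(c_0\rho)\ge c\,\varepsilon^6\ell^{3/2}m/\rho=c\,(m/m_*)\,k/\rho.
\]
Apply Theorem \ref{thm:shifts} with $\delta=\varepsilon$ at the scales $\rho=2^jr\le1$, $j\ge0$. The failure probabilities sum to at most $\sum_{j\ge0}\exp(-c\,2^jk\,m/m_*)\le e^{-k}$. Lemma \ref{lem:LP} gives the claim.

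(ii) Apply Theorem \ref{thm:converse} with $(\rho,\delta)=(1/4,10\varepsilon)$ and with $(\rho,\delta)=(3\varepsilon,1)$. In each case the two vectors it would provide lie in the unit ball, and their norms differ by more than $2\varepsilon$. So its hypothesis fails in both cases, which gives
\[
m|\tau|^3\ge ck\varepsilon^{-3},\qquad m\,\psi\big(\tau/(9\varepsilon)\big)\ge ck.
\]
We may assume that $m\le k\varepsilon^{-6}$, since otherwise there is nothing to prove. As $\psi(t)\le Ce^{-t^2/2}$, the second inequality then forces $|\tau|\le C\varepsilon\sqrt\ell$. Substituting this into the first gives $m\ge cm_*$.
\end{proof}

To see that Theorem \ref{thm:KSW} does not extend unchanged to constant shifts, take $s=2$ and $n=\lceil\varepsilon^{-20}\rceil$. A measurement count of order $\varepsilon^{-5}\log^2(1/\varepsilon)$ satisfies \eqref{eq:regime} for small $\varepsilon$, and it is $o(m_*)$ as $\varepsilon\to0$.

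\begin{remark}[Gaussian shifts]
Let $b_i\sim\mathcal N(0,R^2)$ and $m\ge Ck\varepsilon^{-3}$. By Chernoff's inequality, with high probability $N(c_0\rho)\ge cm\rho/R$ at all scales $\rho=2^j\varepsilon R/3\le R$, $j\ge0$. Apply Theorem \ref{thm:shifts} at these scales with $\delta=\varepsilon R/(6\rho)$, and then Lemma \ref{lem:LP}. This gives error $\varepsilon R$ on the ball. So, with the measurements of Theorem \ref{thm:KSW} unchanged, $\varepsilon^{-5}s\log^2(2n/s)$ may be replaced by $\varepsilon^{-3}s\log(en/s)$, in agreement with the exponent in \cite{DM,JMPS,CY}.
\end{remark}

\section{Conclusions}
In uniform one-bit recovery of effectively sparse vectors, each doubling of the dynamic range costs about $s/\delta$ measurements, up to logarithms in $s$ and $n$. Appending a sketch of the signal achieves this cost, and no non-adaptive design avoids it. With independent Gaussian vectors in high dimension, each doubling costs at least $ck/\delta^3$, however the shifts are chosen. Restricting those shifts to one constant doubles the exponent of the accuracy on the ball, from $3$ to $6$. We have treated only noiseless measurements, and the factor $\log(es)\log(en/s)$ between Theorems \ref{thm:main} and \ref{thm:lower} remains open.

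\end{document}
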